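\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tw}{\widetilde{w}}

\title{A Short Convergence Proof for Distributed Stochastic Descent\\ with Block Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block momentum places a heavy-ball step on top of $K$-step model averaging. Cong and Liu bounded the expected average squared gradient norm of this method, M-AVG, on smooth nonconvex objectives. We give a short, self-contained proof of their theorem, with the same step size conditions and the same constants. The momentum is handled by one deterministic telescoping sum: we apply the descent lemma from each global iterate toward both of its neighbors, and let the iterates coast to rest after the last round. No auxiliary sequence, Lyapunov function or unrolling of the momentum is needed. The proof also shows that the bounded gradient assumption can be dropped when the momentum parameter is at most $1/3$.
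\end{abstract}

\section{Introduction}
Large neural networks are trained on many processors at once, and synchronizing the processors after every step of stochastic gradient descent (SGD) is expensive. A common remedy is to let each learner take $K$ steps alone before the models are averaged. Zhou and Cong \cite{zhou} analyze this method, K-AVG, for nonconvex objectives.

Training usually also employs momentum \cite{polyak}, which complicates the analysis because each step depends on all earlier gradients. \cite{yang} deals with this through an auxiliary sequence that moves like plain SGD, whose distance from the true iterates must then be controlled. \cite{defossez,li,zhang} expand the momentum into geometrically weighted sums over the past. \cite{mai} builds a Lyapunov function, and \cite{wangy} gives an analysis without one. \cite{alacaoglu} avoids the auxiliary sequence for AMSGrad with bounded gradients, by solving the momentum recursion for the gradient. These works do not treat local steps.

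The two techniques are combined in \cite{chen}, which applies momentum to the averaged update. \cite{slowmo,sun} prove nonconvex guarantees for methods of this kind, and \cite{khaled} treats convex objectives. Cong and Liu \cite{cong} call the method M-AVG and prove an explicit bound that extends the one for K-AVG. Their proof is the only one we know of for that bound. It uses the auxiliary sequence of \cite{yang}, expands the momentum, and imports its main learner-level estimate from \cite{zhou}.

In this paper we prove the theorem of \cite{cong} directly. Each block gradient is a linear combination of two consecutive displacements of the global iterate. The inner product of the true gradient with either displacement is a difference of two values of the objective, up to a quadratic error, so these inner products telescope. If we let the iterates run on with zero gradients until they stop, both telescoping sums end at the same point and no boundary term is left to estimate.

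Several ingredients are borrowed, and we prove each of them below. Solving the recursion for the gradient is the idea of \cite[Lemma 1]{alacaoglu}. The bound on the sum of squared displacements appears in \cite{li}. The comparison of the previous displacement with a difference of function values is used in \cite{ghadimi,mai}, where convexity or weak convexity gives the inequality in the opposite direction. Padding an input with zeros is routine for linear systems. Our learner-level step condenses the argument of \cite{zhou}. We have not seen the descent lemma toward both neighbors combined with coasting, and this combination is the source of the simplification.

The paper contributes the following:
\begin{itemize}
\item A self-contained proof, about one page long, of the main theorem of \cite{cong} at full strength.
\item A version without bounded gradients, read off from the same proof, which at zero momentum is exactly the K-AVG theorem of \cite{zhou}.
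\end{itemize}

Section~\ref{sec:model} recalls the algorithm and the assumptions. Section~\ref{sec:main} proves the theorem and then compares it with the result for K-AVG. Section~\ref{sec:conclusion} concludes.

Notations: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. There are $P$ learners and $N$ rounds, and each round has $K$ local steps with mini-batches of size $B$. We write $\eta$ for the step size and $\mu$ for the momentum parameter. The samples $\xi^j_{n,t,s}$ are independent copies of a random variable $\xi$. Sums over $t<K$ or $k<t$ start at $0$.

\section{Algorithm and Model}\label{sec:model}
The goal is to minimize a differentiable, possibly nonconvex function $F:\RR^d\to\RR$ using stochastic gradients $\nabla F(w;\xi)$. We work under the conditions of \cite{cong}.

\begin{assumption}\label{assumption}
There are constants $L,F^*,M,\sigma$ such that for all $x,y\in\RR^d$:
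\begin{itemize}
\item Smoothness: $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.
\item Lower bound: $F(x)\ge F^*$.
\item Bounded gradient: $\|\nabla F(x)\|^2\le M$.
\item Unbiased estimate: $\EE_\xi\nabla F(x;\xi)=\nabla F(x)$.
\item Bounded variance: $\EE_\xi\|\nabla F(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{itemize}
\end{assumption}

Integrating the gradient along a segment and using smoothness gives the usual descent lemma,
\begin{equation}\label{descent}
\langle\nabla F(x),x-y\rangle\le F(x)-F(y)+\tfrac L2\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}

M-AVG is given in Algorithm~\ref{alg:avg}, and K-AVG is the case $\mu=0$. In terms of the block gradient $G_n=\frac1P\sum_{j=1}^P\sum_{t<K}g^j_{n,t}$, the meta-level update reads
\begin{equation}\label{update}
v_1=0,\qquad v_{n+1}=\mu v_n-\eta G_n,\qquad \tw_{n+1}=\tw_n+v_{n+1}.
\end{equation}

\begin{algorithm}[h]
choose $\tw_1$ and set $v_1=0$\;
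\For{$n=1,\dots,N$}{
  \For{each learner $j=1,\dots,P$ in parallel}{
    $w^j_{n,0}=\tw_n$\;
    \For{$t=0,\dots,K-1$}{
      $g^j_{n,t}=\frac1B\sum_{s=1}^B\nabla F(w^j_{n,t};\xi^j_{n,t,s})$\;
      $w^j_{n,t+1}=w^j_{n,t}-\eta\,g^j_{n,t}$\;
    }
  }
  $v_{n+1}=\mu v_n+\frac1P\sum_{j=1}^P w^j_{n,K}-\tw_n$\;
  $\tw_{n+1}=\tw_n+v_{n+1}$\;
}
\caption{M-AVG \cite{cong} with fixed step size and batch size}\label{alg:avg}
\end{algorithm}

\section{Main Results}\label{sec:main}
\subsection{Convergence of M-AVG}
The following is the main theorem of \cite{cong}.

\begin{theorem}[Cong and Liu]\label{thm}
Let Assumption~\ref{assumption} hold, and let $\eta>0$, $\mu\in[0,1)$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{cond}
\frac{L^2\eta^2(K+1)(K-2)}{2(1-\mu)^2}+\frac{2\eta LK}{1-\mu}\le1
\qquad\text{and}\qquad
\frac{L^2\eta^2}{(1-\mu)^2}\le1-\delta .
\end{equation}
Then for every $N\ge1$ the iterates of Algorithm~\ref{alg:avg} obey
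\begin{align}
\frac1N\sum_{n=1}^N\EE\|\nabla F(\tw_n)\|^2
\le{}&\frac{2(1-\mu)(F(\tw_1)-F^*)}{N(K-1+\delta)\eta}
+\frac{L^2\eta^2\sigma^2(2K-1)K(K-1)}{6(K-1+\delta)B(1-\mu)^2}\notag\\
&+\frac{2LK^2\sigma^2\eta}{PB(K-1+\delta)(1-\mu)}\Big(1+\frac{\mu^2}{2(1-\mu)^2}\Big)
+\frac{L\eta\mu^2K^2M}{(K-1+\delta)(1-\mu)^3}.\label{bound}
\end{align}
\end{theorem}

\begin{remark}
We will use the abbreviations
\[
\Delta=F(\tw_1)-F^*,\qquad a=\frac{L\eta}{1-\mu},\qquad \beta=\frac{\mu}{1-\mu},\qquad c=\frac{(K+1)(K-2)}2 .
\]
Then $\frac{1+\mu}{1-\mu}=1+2\beta$, and \eqref{cond} says that $ca^2+2aK\le1$ and $K-1+\delta\le K-a^2$.
\end{remark}

\begin{proof}
We bound $\langle\nabla F(\tw_n),G_n\rangle$, on average, from above at the meta level and from below at the learner level.

\medskip\noindent\emph{Meta level.}
Fix the samples. Continue \eqref{update} forever with $G_n=0$ for $n>N$, and put $\tw_0=\tw_1$, so that $v_n=\tw_n-\tw_{n-1}$ for all $n\ge1$. After round $N$ the $v_n$ decay geometrically. Hence $\tw_n$ has a limit $\tw_\infty$, and $V^2=\sum_{n\ge1}\|v_n\|^2=\sum_{n\ge1}\|v_{n+1}\|^2$ is finite.

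We have $\eta G_n=(\tw_n-\tw_{n+1})+\mu(\tw_n-\tw_{n-1})$. So \eqref{descent}, with $x=\tw_n$ and $y=\tw_{n\pm1}$, gives
\[
\eta\langle\nabla F(\tw_n),G_n\rangle\le
\big[F(\tw_n)-F(\tw_{n+1})\big]+\mu\big[F(\tw_n)-F(\tw_{n-1})\big]
+\tfrac L2\big(\|v_{n+1}\|^2+\mu\|v_n\|^2\big).
\]
Sum over all $n\ge1$. The function values telescope to $(1-\mu)(F(\tw_1)-F(\tw_\infty))\le(1-\mu)\Delta$, and the quadratic terms add up to $\frac L2(1+\mu)V^2$. The triangle inequality in $\ell^2$, applied to \eqref{update}, gives $V\le\mu V+\eta(\sum_n\|G_n\|^2)^{1/2}$, that is, $V^2\le\frac{\eta^2}{(1-\mu)^2}\sum_n\|G_n\|^2$. Therefore
\begin{equation}\label{meta}
2\sum_{n=1}^N\langle\nabla F(\tw_n),G_n\rangle\le\frac{2(1-\mu)\Delta}{\eta}+(1+2\beta)a\sum_{n=1}^N\|G_n\|^2 .
\end{equation}

\medskip\noindent\emph{Learner level.}
From now on $\EE$ also averages over $n\in\{1,\dots,N\}$. Put
\[
h_t=\nabla F(w^1_{n,t}),\qquad S_t=\sum_{k<t}\EE\|h_k\|^2 .
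\]
Then $h_0=\nabla F(\tw_n)$, and $S_1$ is the left side of \eqref{bound}. The law of $(\tw_n,w^j_{n,t})$ does not depend on $j$, so learner $1$ represents all learners.

Conditionally on the history before local step $k$ of round $n$, the vectors $g^1_{n,k},\dots,g^P_{n,k}$ are independent, with means $\nabla F(w^j_{n,k})$ and variances at most $\sigma^2/B$. By convexity of $\|\cdot\|^2$, the average of $p$ of them thus has second moment at most $\EE\|h_k\|^2+\sigma^2/(pB)$. Cauchy--Schwarz over $k$ yields
\begin{equation}\label{moment}
\EE\Big\|\sum_{k<t}\frac1p\sum_{j=1}^p g^j_{n,k}\Big\|^2\le tS_t+\frac{t^2\sigma^2}{pB}
\qquad(1\le p\le P,\ 0\le t\le K).
\end{equation}
Smoothness gives $\|h_t-h_0\|\le L\eta\|\sum_{k<t}g^1_{n,k}\|$, and $L\eta\le a$. Using unbiasedness and then \eqref{moment} with $p=1$, we get
\begin{align}
2\EE\langle h_0,G_n\rangle=\sum_{t<K}2\EE\langle h_0,h_t\rangle
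&=\sum_{t<K}\EE\big(\|h_0\|^2+\|h_t\|^2-\|h_t-h_0\|^2\big)\notag\\
&\ge KS_1+S_K-a^2\sum_{t<K}\Big(tS_t+\frac{t^2\sigma^2}{B}\Big).\label{learner}
\end{align}
Here $\sum_{t<K}t^2=(2K-1)K(K-1)/6$ and $\sum_{t<K}tS_t\le S_1+cS_K$. The latter holds for $K\ge2$ because $S_t\le S_K$ and $\sum_{t=2}^{K-1}t=c$, and for $K=1$ because both sides vanish.

\medskip\noindent\emph{Combining the two levels.}
Divide \eqref{meta} by $N$ and take expectations. Bound its left side by \eqref{learner}, and bound $\EE\|G_n\|^2$ by \eqref{moment} with $(p,t)=(P,K)$. This gives
\begin{align}
(K-a^2)S_1\le{}&\frac{2(1-\mu)\Delta}{N\eta}+\frac{a^2\sigma^2(2K-1)K(K-1)}{6B}+\frac{(1+2\beta)aK^2\sigma^2}{PB}\notag\\
&+\big[ca^2+(1+2\beta)aK-1\big]S_K.\label{master}
\end{align}
Now use $1+2\beta\le2+\beta^2$ in the last two terms. The third term is at most $2(1+\beta^2/2)aK^2\sigma^2/(PB)$. Since $ca^2+2aK\le1$ and $0\le S_K\le KM$, the fourth is at most $\beta^2aK^2M$. The left side is at least $(K-1+\delta)S_1$, and dividing by $K-1+\delta$ gives \eqref{bound} term by term.
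\end{proof}

Three points set this argument apart from the proof in \cite{cong}.
\begin{itemize}
\item No auxiliary sequence: \cite{cong} applies the descent lemma along $z_n=\tw_n+\beta v_n$. It must then split off $\nabla F(z_n)-\nabla F(\tw_n)$ by Young's inequality, expand $v_n$ over all earlier rounds, apply a weighted Jensen inequality, and bound every earlier block gradient. None of these steps occurs here. The resting point $\tw_\infty$ equals $z_{N+1}$, but we use only its existence.
\item No probability at the meta level: Inequality \eqref{meta} holds for arbitrary vectors $G_1,\dots,G_N$ and every step size. The conditions \eqref{cond} and the constant $M$ enter the estimates only after \eqref{master}.
\item One moment estimate: \cite{cong} bounds $\EE\|G_n\|^2$ twice and cites inequality (3.14) of \cite{zhou} for the drift of the learners. Here \eqref{moment} covers both the block gradient and the drift, and nothing is imported.
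\end{itemize}

\subsection{Comparison with K-AVG}
The two facts below are by-products, and Theorem~\ref{thm} does not depend on them.

\medskip\noindent$\bullet$ Removing the gradient bound: The K-AVG theorem \cite[Theorem 3.1]{zhou} does not assume bounded gradients. It is also better than Theorem~\ref{thm} at $\mu=0$ by a factor of $2$, both in the term $2\eta LK$ of \eqref{cond} and in the third term of \eqref{bound}. Stopping at \eqref{master} removes these differences.

\begin{lemma}\label{lem}
Let Assumption~\ref{assumption} hold, except possibly for the bounded gradient. If $ca^2+\frac{1+\mu}{1-\mu}aK\le1$ and $a^2\le1-\delta$ for some $\delta\in(0,1)$, then
\[
\frac1N\sum_{n=1}^N\EE\|\nabla F(\tw_n)\|^2\le\frac1{K-1+\delta}
\bigg[\frac{2(1-\mu)\Delta}{N\eta}+\frac{a^2\sigma^2(2K-1)K(K-1)}{6B}+\frac{1+\mu}{1-\mu}\cdot\frac{aK^2\sigma^2}{PB}\bigg].
\]
\end{lemma}
\begin{proof}
The gradient grows at most linearly and the variance is bounded. By induction over the steps, all iterates and stochastic gradients therefore have finite second moments, and the derivation of \eqref{master} remains valid. Its last term is now nonpositive.
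\end{proof}

At $\mu=0$, the conditions and the bound of Lemma~\ref{lem} are exactly those of \cite[Theorem 3.1]{zhou}. For $\mu\le1/3$ we have $\frac{1+\mu}{1-\mu}\le2$, so \eqref{cond} implies the conditions of the lemma. In that range Theorem~\ref{thm} holds without the bounded gradient assumption and without its last term.

\medskip\noindent$\bullet$ The last term cannot be deleted for all $\mu$: Take $\sigma=0$ and any $F$ satisfying Assumption~\ref{assumption} with $\nabla F(\tw_1)\ne0$. Fix $a>0$, $K$ and $\delta$ satisfying \eqref{cond}. The first three terms of \eqref{bound} then sum to $2L\Delta/(Na(K-1+\delta))$, and we fix $N$ so that this is less than $\|\nabla F(\tw_1)\|^2$. Let $\mu\to1$ with $\eta=a(1-\mu)/L$. For $n\le N$ we have $\|v_n\|\le N\eta K\sqrt M\to0$, so the left side of \eqref{bound} tends to $\|\nabla F(\tw_1)\|^2$. It therefore exceeds the sum of the first three terms when $\mu$ is close to $1$.

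\section{Conclusions}\label{sec:conclusion}
The convergence theorem for M-AVG follows, with its original constants, from one telescoping sum and one second moment estimate. The same proof contains the K-AVG theorem and needs no gradient bound when $\mu\le1/3$. Since \eqref{meta} does not depend on how the block gradients are produced, it remains valid if the learners run another method, such as SGD with local momentum. Only the learner-level estimates would have to be redone, and we do not pursue this here.

\end{document}
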